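# Choosing the Values in Value-Based Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract**

*An argument in a Value-Based Argumentation Framework is objectively acceptable if it survives every ranking of the values. But someone must first decide which argument relates to which value. This paper asks which arguments can be made objectively acceptable by that decision alone, with the attacks left unchanged. Frameworks are finite, rankings are total, and no cycle may be given a single value.*

*In an acyclic framework, two values suffice for any argument that has a conflict-free defence, even one which Dung's semantics rejects. In any framework with n arguments, an argument that can be made objectively acceptable is defended by a union of fewer than 2√n conflict-free sets, and this is tight up to a constant factor. If there are no mutual attacks, ⌈n/2⌉ values suffice whenever any number does, and for n ≥ 12 as many as ⌊n/2⌋ − 3 can be necessary. Deciding whether a suitable assignment of values exists is Σ₂ᵖ-complete, even for acyclic frameworks.*

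## 1. Introduction

Suppose that a town is debating a bypass. One speaker says that it should be built, to help trade (*z*). A second objects that it would destroy a meadow (*y*). A third replies that the meadow can be moved (*x*), and a fourth that moving it would cost too much (*w*). Each argument attacks the one before it, and the semantics of Dung (1995) accepts *w* and *y* and rejects the bypass.

Now relate *w* and *z* to prosperity, and *x* and *y* to the environment. Those who put prosperity first are unmoved by *y*. Those who put the environment first are unmoved by *w*, and so accept *x* and reject *y*. Everyone therefore accepts the bypass, which is *objectively acceptable* in the sense of Bench-Capon (2002). Yet if we relate *x* to prosperity instead, the agreement disappears.

The possibility of objective acceptance is Bench-Capon's key result. It frees a conclusion from the audience's ranking of the values, but leaves it dependent on whoever attached the values to the arguments. My question is how much power that person has. Given only the attacks, which arguments can be made objectively acceptable, and with how many values?

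The theory of objective acceptance has taken the assignment of values as given. Testing a given assignment is coNP-complete (Dunne and Bench-Capon 2004), even on trees (Dunne 2007) and even with at most two arguments per value (Kim, Ordyniak and Szeider 2011). The closest work in which the assignment is unknown is that of Airiau et al. (2017) and Sadowski and Chudziak (2026). They seek values under which each of several given defeat relations arises from *some* ranking. Zaninotto et al. (2026) likewise seek a single preference relation that produces a given outcome. Here no defeat relation is given, and the outcome must hold for *every* ranking. Other ways to influence a dispute include adding arguments (Baumann and Brewka 2010) and switching perspectives off (Sadowski and Chudziak 2027). Verheij (2013) models arguments about which values are promoted. I know of no earlier treatment of the question asked here.

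Section 2 gives the definitions. Section 3 gives a sufficient condition, a necessary condition and bounds on the number of values. Section 4 returns to the moral dispute that Bench-Capon analysed. Section 5 determines the complexity of choosing the values, and Section 6 concludes.

## 2. Colourings and Forcible Arguments

**Definition 1**: An *argumentation framework* (*AF*) is a finite set of arguments with a binary relation of attack. I write $x\to y$ when $x$ attacks $y$. A set attacks whatever its members attack, and is attacked by whatever attacks a member. A set is *conflict-free* if it does not attack itself. A set *defends* $a$, or is a *defence* of $a$, if it attacks every attacker of $a$.

These terms will always refer to attacks, whether or not the attacks succeed. A defence of $a$ need not defend its own members.

**Definition 2**: A *colouring* of an *AF* gives each argument $x$ a value $val(x)$, in such a way that no directed cycle is monochromatic. An *audience* is a total order on the values, listed from most to least preferred. For that audience, $x$ *defeats* $y$ if $x\to y$ and $val(x)$ is at least as high as $val(y)$.

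An *AF* with a colouring is a Value-Based Argumentation Framework (*VAF*). The exclusion of monochromatic cycles is the usual one (Bench-Capon 2003, Kim et al. 2011). Values cannot rise along a defeat, so a cycle of defeats would be monochromatic. The defeat relation is therefore acyclic and has a unique preferred extension (Dung 1995). The audience *accepts* the members of this extension and *rejects* all other arguments. I shall use the following standard facts freely.

**Property 3**:

1. *An argument is accepted if and only if no accepted argument defeats it.*
2. *Two audiences that begin with the same sequence of values agree on all arguments having those values.*
3. *If no member of $S$ defeats a member of $S$, and every defeater of a member is defeated by a member, then all of $S$ is accepted.*

**Proof:** The preferred extension of an acyclic framework is stable, which gives (1). Being unique, it contains every admissible set, which gives (3). For (2), the arguments concerned can be defeated only by one another, and the two audiences agree on these defeats. ∎

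**Definition 4**: A colouring *forces* $a$ if $a$ is objectively acceptable, that is, accepted by every audience. The argument $a$ is *forcible* if some colouring forces it. In that case $\nu(a)$ is the least number of values in such a colouring. Otherwise $\nu(a)=\infty$.

When a target $a$ is understood, I write $0$ for $val(a)$ and call an audience *basic* if it ranks $0$ last. If $a$ is forced, every basic audience rejects every attacker of $a$.

## 3. Properties of Forcible Arguments

Let us begin with two values. Bench-Capon (2002) showed that in a dichromatic cycle a chain of even length protects the argument that follows it. The pair $x,y$ in the bypass dispute is such a chain. We can often create the same protection for many arguments at once.

**Property 5**: *Let $S$ and $D$ be disjoint conflict-free sets. Suppose that $D$ does not attack $S$, and that $S\cup D$ attacks every attacker of $S$. Colour blue the members of $D$ and those attackers of $S$ which $S$ does not attack. Colour everything else red. If no cycle is monochromatic, this colouring forces every member of $S$.*

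**Proof:** The set $S$ is red. If red is preferred, the defeaters of $S$ are its red attackers. Each of these is attacked, and so defeated, by $S$. Property 3(3) therefore applies to $S$.

If blue is preferred, no member of $S\cup D$ defeats another, since attacks from $S$ on $D$ fail. A defeater of a member is either a blue argument outside $D$ or a red attacker of $S$. The former is defeated by $D$ and the latter by $S$. Property 3(3) therefore applies to $S\cup D$. ∎

**Property 6**: *Consider an acyclic AF.*

1. *If $a$ has a conflict-free defence, then $\nu(a)\le 2$.*
2. *If the AF is also bipartite, an argument is forcible if and only if it has no unattacked attacker. Moreover, one colouring with at most two values forces all the forcible arguments on a chosen side.*

**Proof:** A conflict-free defence of $a$ contains no attacker of $a$, since it attacks them all. Remove $a$ from it if necessary, and apply Property 5 with $S=\{a\}$. This proves (1).

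For (2), an unattacked attacker of $a$ is accepted, and defeats $a$, when its value comes first. Conversely, let $X$ be one side. Let $S$ consist of the members of $X$ with no unattacked attacker, and let $D=X\setminus S$. Every attacker of $S$ is attacked by a member of $X$, so Property 5 applies. ∎

Thus in a dispute shaped like a tree, it is enough that each objection has received some reply. It does not matter whether the replies have themselves been refuted.

With more values, an argument can be forced although its defenders conflict. That an audience may accept arguments which attack one another is well known (see Amgoud and Vesic 2011). We can measure how much conflict is unavoidable.

**Definition 7**: For an argument $a$ that has a defence in an *AF* without self-attacks, $\gamma(a)$ is the least number of conflict-free sets whose union defends $a$.

In general $\gamma(a)$ can be about half the number of arguments: give each attacker one reply of its own, and put every two replies in conflict. For forcible arguments it is much smaller. The greedy choice in the following proof is in the spirit of Kleitman and Winston (1982).

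**Property 8**: *In any AF with $n$ arguments, every forcible argument $a$ satisfies $\gamma(a)<2\sqrt n$.*

**Proof:** Fix a colouring that forces $a$, and write $\gamma=\gamma(a)$. Let $P$ be a sequence of distinct values other than $0$. By Property 3(2) we may define the following sets.

- $E(P)$ contains the arguments with values in $P$ that are accepted by audiences beginning with $P$.
- $K(P)$ contains the arguments attacked by $E(P)$.
- For each value $v\notin P$, including $0$, $L_v(P)$ contains the arguments of value $v$ that are accepted by audiences beginning with $P,v$.

Each $L_v(P)$ is conflict-free and disjoint from $K(P)$. Also, $E(P)$ is a union of $|P|$ conflict-free sets, one for each value.

Let $b$ attack $a$. If $val(b)\in P$, audiences beginning with $P$ must reject $b$, so $E(P)$ attacks $b$. If $val(b)=v\notin P$, audiences beginning with $P,v$ rank $b$ at least as high as $a$. They too must reject $b$, so $E(P)\cup L_v(P)$ attacks $b$. It follows that no $L_v(P)$ contains an attacker of $a$, and that

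$$E(P)\cup\bigcup_{v\notin P}L_v(P)\quad\text{defends } a.$$

Form a directed graph $H(P)$ on the values outside $P\cup\{0\}$, with an edge from $u$ to $v$ if $L_u(P)$ attacks $L_v(P)$. If $H(P)$ has no vertices, then $\gamma\le |P|+1$.

Otherwise let $\Delta$ be its largest out-degree. Every non-empty subgraph has a vertex with at most $2\Delta$ neighbours, so the vertices can be partitioned into at most $2\Delta+1$ independent sets. The union of the $L_v(P)$ over an independent set is conflict-free. Counting $E(P)$ and $L_0(P)$ as well, we obtain

$$\gamma\le |P|+2\Delta+2.$$

We may assume $\gamma\ge2$. Start with $P$ empty, and do the following for $t=0,\dots,\gamma-2$. Since $|P|=t<\gamma-1$, the graph $H(P)$ has a vertex. It therefore has a vertex $u$ of out-degree at least $(\gamma-t-2)/2$. Append $u$ to $P$.

This step adds the old $L_u(P)$ to $E(P)$. For each out-neighbour $v$ of $u$, it thus adds a member of the old $L_v(P)$ to $K(P)$. These arguments are distinct, were not previously in $K(P)$, and do not attack $a$. Since $K(P)$ only grows, summing over $t$ gives at least $(\gamma-1)(\gamma-2)/4$ arguments that do not attack $a$.

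Finally, $a$ has at least $\gamma$ attackers, because one singleton for each attacker suffices to defend it. Hence

$$n\ \ge\ \gamma+\frac{(\gamma-1)(\gamma-2)}4\ >\ \frac{\gamma^2}{4}.\qquad ∎$$

The square root cannot be improved. The idea is to let each value detect its own position in the ranking and choose its reply accordingly.

**Property 9**: *For every $k\ge2$ there is an acyclic AF with $3k^2+1$ arguments containing a forcible argument $a$ with $\gamma(a)=k$.*

**Proof:** The arguments are $a$ and, for $1\le i\le k$, the following: $b_i$; $p_{i,t}$ and $x_{i,t}$ for $1\le t\le k$; and $z_{i,t}$ for $2\le t\le k$. The attacks are:

- $p_{j,t-1}\to z_{i,t}$ for $j\ne i$;
- $z_{i,t}\to p_{i,t}$ and $z_{i,t}\to x_{i,t}$;
- $x_{j,s}\to x_{i,t}$ when $j\ne i$ and $(s,j)$ is lexicographically greater than $(t,i)$;
- $x_{i,t}\to b_i$ and $b_i\to a$.

The second index does not decrease along attacks among the $p$'s and $z$'s, and it increases on entering a $z$. The attacks among the $x$'s follow a linear order. So the *AF* is acyclic. Attackers of different $b_i$ always conflict, so $\gamma(a)=k$.

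Give each indexed argument its first index as value, and give $a$ any of these values. Fix an audience, and let $r(i)$ be the position of value $i$, counting from the top.

I claim that $p_{i,t}$ is accepted exactly when $t\le r(i)$. For $t=1$ it is unattacked. For $t\ge2$, induction shows that $z_{i,t}$ is rejected exactly when some $j$ satisfies $t-1\le r(j)<r(i)$, that is, when $t\le r(i)$. The claim follows, since $z_{i,t}$ is the only attacker of $p_{i,t}$.

In particular, $z_{j,s}$ is accepted and $x_{j,s}$ is rejected whenever $s>r(j)$. Now consider $x_{i,r(i)}$. Its attacker $z_{i,r(i)}$ is rejected or does not exist. Any other defeater $x_{j,s}$ has $r(j)<r(i)\le s$, and so is rejected. Thus $x_{i,r(i)}$ is accepted and defeats $b_i$. All the $b_i$ are rejected, and $a$ is accepted. ∎

Let us turn to the number of values. If mutual attacks are allowed, many values may be needed merely to avoid monochromatic cycles. Without them we have the following bound.

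**Property 10**: *In an AF with $n$ arguments and no mutual attacks, every forcible argument $a$ satisfies $\nu(a)\le\lceil n/2\rceil$.*

**Proof:** Take a forcing colouring with as few values as possible. Suppose that $u\neq v$ and that no argument of value $v$ attacks an argument of value $u$. Merging $u$ and $v$ then creates no monochromatic cycle.

Given an audience for the merged colouring, replace the merged value by $u$ followed immediately by $v$. This gives an audience for the original colouring with exactly the same defeats. So the merged colouring also forces $a$, contrary to minimality.

Hence there are attacks in both directions between every two colour classes. As there are no mutual attacks, at most one class is a singleton. Therefore $n\ge2\nu(a)-1$. ∎

One might expect a much better bound, since each further value creates further audiences to convince. But there are arguments on which all audiences can be made to agree only by giving them a great many values to disagree about.

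**Property 11**: *For every $n\ge12$ there is an acyclic AF with $n$ arguments containing an argument $a$ with $\nu(a)=\lfloor n/2\rfloor-3$.*

**Proof:** It suffices to treat $n=2m+6$ with $m\ge3$, since we can add an isolated argument. The arguments are $a,b,b_1,b_2,y,z$ and $s_i,t_i$ for $1\le i\le m$. The attacks are:

- $s_i\to t_j$ for all $i\ne j$;
- $t_1\to z\to y$;
- each of $s_m,z,y$ attacks $s_1$, and $s_m\to s_2$;
- each of $y,t_2,\dots,t_m$ attacks $b$;
- $s_1\to b_1$ and $s_2\to b_2$;
- each of $b,b_1,b_2$ attacks $a$.

Every attack runs forwards in the list

$$s_m,\ s_2,\dots,s_{m-1},\ t_1,\ z,\ y,\ s_1,\ t_2,\dots,t_m,\ b,\ b_1,\ b_2,\ a,$$

so the *AF* is acyclic.

*First, $m$ values suffice.* Give each indexed argument its index as value, and give $a,b,y,z$ the value $m$. Fix an audience, and let $i\in\{1,2\}$. If $i$ is below $m$, then $b_i$ does not defeat $a$. If $i$ is above $m$, then $s_i$ has no defeater, so $b_i$ is rejected.

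Now let $j$ be the first value. Then $t_j$ has no defeater. If $j\ge2$, it defeats $b$. If $j=1$, it defeats $z$, so $y$ is accepted and defeats $b$. In every case $a$ is accepted.

*Second, $m$ values are necessary.* Take any colouring that forces $a$, with $val(a)=0$. Every basic audience rejects $b$, $b_1$ and $b_2$, and therefore accepts $s_1$ and $s_2$. The other $s_i$ are unattacked, and so are accepted by all audiences. We deduce the following in turn.

1. *Neither $s_1$ nor $s_2$ has value $0$.* Otherwise $s_m$ would defeat it for a basic audience.

2. *$val(y)=0$.* Otherwise take a basic audience with $val(y)$ first. Either $y$ is accepted, or $z$ is accepted and has the same value as $y$. In both cases an accepted argument defeats $s_1$.

3. *$val(b)=0$.* Take a basic audience with $val(s_1)$ first. It rejects $t_2,\dots,t_m$, so it must accept $y$, and $y$ must defeat $b$. But $y$ has the lowest value.

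4. *$val(s_1)\ne val(s_2)$.* Otherwise the audience in step 3 also rejects $t_1$. It then accepts $z$, which defeats $y$.

5. *$val(z)=0$.* Otherwise take a basic audience with $val(s_2)$ first and $val(z)$ next, if that is a different value. It rejects $t_1$ and accepts $z$. By step 4, $z$ defeats $s_1$.

Now suppose that $val(s_i)=val(s_j)=v$ with $i\ne j$. Take an audience with $v$ first, and choose it to be basic if $v\ne0$. It accepts $s_i$ and $s_j$, because if $v=0$ they are unattacked by step 1. Between them they defeat all of $t_1,\dots,t_m$.

Since $z,y,b,a$ share a value, $z$ is accepted, $y$ is rejected, $b$ is accepted and $a$ is rejected. This is a contradiction, so $s_1,\dots,s_m$ all have different values. ∎

## 4. An Example from the Moral Domain

Bench-Capon (2002, Section 4) examines the case of Hal, a diabetic who takes Carla's insulin to save his life. There are six arguments:

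- (a) Hal may take what he needs to survive.
- (b) He must compensate Carla.
- (c) Poverty should not cost anyone their life.
- (d) Starvation is no defence to theft.
- (e) Hal endangers Carla.
- (f) Nobody may save their own life by endangering another's.

The attacks are

$$a\to d\to c,\qquad a\to f\to c,\qquad c\to b\to a,\qquad b\to e\to a.$$

He relates (b) and (d) to property and the rest to life, and finds that every audience rejects both (a) and (c). We can now ask whether these two verdicts depend on the colouring.

The verdict on (c) does. Apply Property 5 with $S=\{c\}$ and $D=\{a\}$. The colour classes are $\{a,d,f\}$ and $\{b,c,e\}$, and neither contains a cycle. So the poverty argument becomes objectively acceptable. Hal's advocate needs no new argument and no new value. She need only present (d) as concerning the limits of self-preservation, and (c) and (e) as concerning entitlement to a scarce good. Whether she would be believed is a matter outside the framework.

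She can do nothing comparable for (a). Under any colouring, consider an audience with $val(e)$ first. If it accepts (e), then (e) defeats (a). If it rejects (e), then it accepts (b), which must share the first value and so defeats (a). Hence (a) is not forcible.

The two arguments have the same status in the original *VAF*. But the attacks alone prevent universal acceptance of (a), whereas only the choice of values prevents universal acceptance of (c).

## 5. The Strategic Choice of Values

Property 6 tells an advocate exactly what can be forced in an acyclic bipartite *AF*. I now show that no comparably simple test should be expected for all acyclic frameworks. The difficulty in proving this is that the advocate may colour every argument freely, so the attacks alone must constrain the colouring.

**Definition 12**: Take an acyclic *AF*, whose arguments I call *replies*, and a non-empty list of sets of replies. The corresponding *guarded AF* adds:

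- a target $a$;
- for each listed set $U$, an *objection* $[U]$, which is attacked by exactly the members of $U$ and attacks only $a$;
- an unattacked *guard* $g$, which attacks every reply.

A guarded *AF* is acyclic, and Dung's semantics rejects its target.

**Property 13**: *A colouring of a guarded AF forces $a$ if and only if $val(g)=0$, no objection has value $0$, and every basic audience rejects every objection.*

**Proof:** Suppose that $a$ is forced. The third condition is immediate. An audience with $val(g)$ first rejects all replies and accepts all objections, so it must rank $a$ strictly above every objection. If $val(g)\ne0$, we could choose this audience to be basic, a contradiction. So $val(g)=0$, and no objection has value $0$.

Conversely, assume the three conditions and take any audience. Objections ranked below $0$ do not defeat $a$. By Property 3(2), an objection ranked above $0$ keeps its status when $0$ is moved to the end, and so it is rejected. ∎

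Under these conditions, for a basic audience, the guard defeats exactly the replies of value $0$. In effect the advocate discards a reply by giving it that value.

**Property 14**: *Deciding whether an argument is forcible is $\Sigma_2^p$-complete. It remains so for acyclic AFs in which no directed path has more than five attacks.*

**Proof:** For membership, guess a colouring and check it against every audience. Each individual check takes polynomial time.

For hardness, recall that deciding the truth of $\exists Y\,\forall X\,\varphi$, with $\varphi$ in disjunctive normal form, is $\Sigma_2^p$-complete (Stockmeyer 1976). We may assume that $\varphi$ has a term. We may also assume that every term contains an $X$-literal, by splitting each term on a new variable of $X$.

Let $I$ consist of the $X$-literals and one further symbol $*$. The replies are:

- $s_i$ and $t_i$ for each $i\in I$;
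- $p_\ell$ for each $X$-literal $\ell$;
- $q_\lambda$ for each $Y$-literal $\lambda$;
- the terms $w$ of $\varphi$.

The attacks among them are:

- $s_i\to t_j$ for $i\ne j$;
- $s_{\neg\ell}\to p_\ell$;
- $p_{\neg\ell}\to w$ for $\ell\in w$, and $q_{\neg\lambda}\to w$ for $\lambda\in w$.

Form the guarded *AF* with six kinds of objection:

1. $[\{s_i\}]$ for each $i\in I$;
2. $[\{t_j:j\in I\}]$;
3. $[\{p_\ell\}\cup\{t_j:j\ne\ell\}]$ for each $X$-literal $\ell$;
4. $[\{w\}\cup\{t_j:j\ne *\}]$ for each term $w$;
5. $[\{q_y,q_{\neg y}\}]$ for each $y\in Y$;
6. $[\{w:w\text{ is a term}\}]$.

The construction takes polynomial time. A longest path runs through $g$, an $s_i$, a $p_\ell$, a term, an objection and $a$.

*Suppose that the formula is true.* Fix a witnessing assignment to $Y$, and any $X$-literal $\ell_0$. Use the values $I\cup\{0\}$ as follows.

- Give $s_i$, $t_i$ and $[\{s_i\}]$ the value $i$.
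- Give $p_\ell$ and its objection of kind 3 the value $\ell$.
- Give the $q_\lambda$ with $\lambda$ true, and the objections of kind 5, the value $\ell_0$.
- Give the terms and all remaining objections the value $*$.
- Give everything else the value $0$.

Take a basic audience, with first value $j$. It accepts every $s_i$ and every $q_\lambda$ with $\lambda$ true, so it rejects the objections of kinds 1 and 5. It accepts $t_j$, which defeats every objection that it attacks.

Among kinds 2 to 4, this leaves the objection belonging to $p_j$ if $j$ is a literal, and those of kind 4 if $j=*$. In the first case $p_j$ has the first value and none of its attackers does. In the second case the same is true of every term. So these objections are rejected too.

For kind 6, call an $X$-literal $\ell$ true if the audience ranks $\ell$ above $\neg\ell$. Some term $w$ is then true. Each attacker $p_{\neg\ell}$ of $w$ is defeated by $s_\ell$, and its other attackers have value $0$. So $w$ is accepted and defeats the last objection. By Property 13, $a$ is forced.

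*Suppose conversely that some colouring forces $a$.* All audiences in the rest of the proof are basic, and so must reject every objection.

By kind 1, each $s_i$ has a value $v_i\ne0$ and is always accepted. The $v_i$ are distinct. Otherwise, ranking a repeated value first would defeat every $t_j$, and the objection of kind 2 would be accepted.

Next, $val(p_\ell)=v_\ell$. If not, take an audience beginning with $v_\ell,v_{\neg\ell}$. Then $s_\ell$ defeats every $t_j$ with $j\ne\ell$, and $s_{\neg\ell}$ defeats $p_\ell$. An objection of kind 3 is therefore accepted. It follows that $p_\ell$ is accepted whenever $v_\ell$ is above $v_{\neg\ell}$.

Similarly, $val(w)=v_*$ for every term $w$. If not, choose an $X$-literal $\ell\in w$ and an audience beginning with $v_*,v_{\neg\ell}$. Then $s_*$ defeats every $t_j$ with $j\ne *$, while $p_{\neg\ell}$ is accepted and defeats $w$. An objection of kind 4 is therefore accepted.

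By kind 5, for each $y\in Y$ we can choose $\lambda\in\{y,\neg y\}$ with $val(q_\lambda)\ne0$. Make these literals true. The corresponding $q_\lambda$ are always accepted.

Now take any assignment to $X$. Choose an audience that ranks $v_\ell$ above $v_{\neg\ell}$ for each true $\ell$, and ranks $v_*$ immediately above $0$. Every false term is attacked by an accepted $p_\ell$ or $q_\lambda$ whose value is at least $v_*$, and so is rejected. But some term must be accepted, to defeat the objection of kind 6. That term is true. Hence the formula is true. ∎

Limiting the number of values lowers the complexity, but does not make the problem easy.

**Property 15**: *For every fixed $k\ge2$, deciding whether $\nu(a)\le k$ is NP-complete, even for acyclic AFs.*

**Proof:** There are at most $k!$ audiences to check, so the problem is in NP.

For $k=2$ we reduce from satisfiability of a non-empty set of clauses. The replies are the literals, each variable attacks its negation, and there is an objection $[C]$ for each clause $C$. A satisfying assignment gives a conflict-free defence of $a$, so $\nu(a)\le2$ by Property 6. Conversely, take a forcing colouring with two values, and its basic audience. The accepted replies of non-zero value are conflict-free and attack every objection. They form a consistent set of literals meeting every clause.

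For $k\ge3$ we use hypergraph colouring. For each fixed $c\ge2$, it is NP-complete to decide whether the vertices of a hypergraph can be given $c$ colours with no edge monochromatic (Lovász 1973, Garey and Johnson 1979). Take $c=k-1$. The replies are $s_u$ for each vertex $u$ and $t_{e,u}$ for each edge $e$ and $u\in e$, with $s_u\to t_{e,u}$. The objections are the $[\{s_u\}]$ and, for each edge $e$, the objection $[\{t_{e,u}:u\in e\}]$.

In a forcing colouring, each $s_u$ has a non-zero value and is accepted by every basic audience. If all the $s_u$ with $u\in e$ shared a value, a basic audience ranking it first would accept the objection for $e$. So the values of the $s_u$ colour the hypergraph properly with at most $k-1$ colours.

Conversely, take such a colouring of the hypergraph, and give $s_u$ and $[\{s_u\}]$ the colour of $u$. In each edge $e$, choose vertices $u,u'$ of different colours. Give $t_{e,u}$ the colour of $u'$. Give $t_{e,u'}$ and the objection for $e$ the colour of $u$. Give everything else a new value $0$.

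A basic audience accepts each $s_u$. It also accepts whichever of $t_{e,u}$ and $t_{e,u'}$ it ranks higher, and that reply defeats the objection for $e$. Property 13 completes the proof. ∎

Finally, an advocate might hope for an easier task when the target has few attackers. In an acyclic *AF*, an argument with exactly one attacker is forcible precisely when that attacker is attacked, by Property 6(1). Two attackers already bring the full difficulty.

**Property 16**: *For acyclic AFs in which the target has exactly two attackers, deciding forcibility is $\Sigma_2^p$-complete, and the finite values of $\nu$ are unbounded.*

**Proof:** Given an acyclic *AF* with target $c$, add new arguments $a,b,b',c'$ with attacks

$$c\to b\to a,\qquad c\to c'\to b'\to a.$$

No new argument attacks an old one, so the status of $c$ is unaffected by them.

Suppose that a colouring forces $c$. Give $a$ and $b$ the value of $c$, and give $b'$ and $c'$ a new value. Then $b$ is always rejected, and $b'$ is rejected whenever it is ranked above $a$. So $a$ is forced.

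Conversely, suppose that a colouring forces $a$. An audience with $val(b)$ first must reject $b$, so it accepts $c$, and $val(c)=val(b)$. If this value were not $0$, we could take that audience to be basic. It would reject $c'$ and accept $b'$, which would defeat $a$. Hence $a$, $b$ and $c$ share a value, and every audience must accept $c$.

Thus $\nu(c)\le\nu(a)\le\nu(c)+1$. The claims follow from Properties 14 and 11. ∎

## 6. Concluding Remarks

In this paper I have treated the assignment of values as a move in the dispute, and asked what it can achieve. In acyclic frameworks it achieves a good deal. Any conflict-free set of replies to an argument's attackers can be turned into objective acceptance with two values, however badly those replies fare under Dung's semantics. An objectively acceptable argument therefore gives little assurance unless the parties have also agreed on the colouring.

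The power is nevertheless limited. No colouring can force an argument whose defence needs $2\sqrt n$ or more conflict-free sets. Even when forcing is possible in an acyclic framework, it may require nearly one value for every two arguments. Deciding whether it is possible is $\Sigma_2^p$-complete, so unless the polynomial hierarchy collapses it is harder than checking a proposed colouring.

The results concern audiences that rank the values totally. An audience indifferent between all values lets every attack succeed, so requiring its agreement too would restore Dung's rejections in acyclic frameworks. I have not determined the best constant in Property 8, or the exact maximum between the bounds of Properties 10 and 11. It also remains open whether, for forcible arguments in acyclic frameworks, $\nu$ is bounded by a function of treewidth, as it is for trees.
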